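\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bmm}{\boldsymbol{m}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
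\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\cI}{\boldsymbol{\mathcal{I}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{An exact partial likelihood for overdispersed clustered multinomial data with unequal cluster sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quasi-likelihood inference for overdispersed multinomial data needs an estimate of the design effect and a large number of clusters. We show that both requirements can be dropped when the overdispersion comes from clumps of units sharing a category, as it does in every model that is stable under merging of categories. The order in which the categories first appear in a shuffled cluster has an exact partial likelihood, free of the clump sizes. For log-linear models of fixed dimension, with bounded design and cell probabilities of comparable size, it gives a normal limit and uncorrected chi-square tests as soon as the number of non-empty cells grows, even with a single cluster. When the number of cells also grows, the estimators are fully efficient for sparse tables, and they are locally minimax with the exact constant if the clusters are sufficiently large and not too numerous.
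\end{abstract}

\section{Introduction}\label{sec1}

Units sampled from the same cluster tend to fall into the same category, so their counts vary more than multinomial counts do. The usual remedy keeps the multinomial estimators and corrects their variances. Much of the literature is therefore devoted to estimating the correction factor.

Consider $N$ independent clusters of sizes $n_1,\dots,n_N$, whose units are classified into $M$ categories. Let $\bY^{(\ell)}=(Y_1^{(\ell)},\dots,Y_M^{(\ell)})^T$ be the contingency table of cluster $\ell$. The cell probabilities follow a log-linear model
\begin{equation}\label{model}
p_r(\bt)=\frac{\exp\{\bw_r^T\bt\}}{\sum_{s=1}^M\exp\{\bw_s^T\bt\}},\qquad r=1,\dots,M,\quad \bt\in\mathbb{R}^{M_0},
\end{equation}
with true parameter $\bt_0$. The design matrix $\bW$ has rows $\bw_r^T$, and $(\boldsymbol{1}_M,\bW)$ has full column rank. After centring and a linear change of parameter we may assume that $\bW^T\boldsymbol{1}_M=\boldsymbol{0}$ and $\bW^T\bW=M\bI$. Overdispersion is commonly described by
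\begin{equation}\label{moments}
\E[\bY^{(\ell)}]=n_\ell\,\bp(\bt),\qquad
\Var[\bY^{(\ell)}]=\vartheta_{n_\ell}n_\ell\,\bS_{\bp(\bt)},\qquad
\vartheta_n=1+(n-1)\rho^2,
\end{equation}
where $\bS_{\bp}=\mathrm{diag}(\bp)-\bp\bp^T$, $\vartheta_n$ is the design effect and $\rho^2$ is the intracluster correlation coefficient.

Corrections by a design effect go back to Altham (1976), Cohen (1976), Brier (1980) and Rao and Scott (1981). Alonso-Revenga, Mart\'{\i}n and Pardo (2017), whose paper is our starting point, estimated $\bt$ and $\rho^2$ under (\ref{moments}) with unequal cluster sizes, without choosing a distribution. Corrected tests and further estimators of the dispersion are due to Alonso-Revenga et al.\ (2016) and Afroz et al.\ (2020); see Budig et al.\ (2026) for a recent application. This approach needs $N\to\infty$, because the pooled proportions $\widehat{\bp}$ have covariance matrix at least $\rho^2\bS_{\bp(\bt)}/N$ however large the clusters are. A parametric likelihood can extract more from a large cluster (see Neerchal and Morel, 1998), but then a distribution has to be chosen.

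We ask whether likelihood inference is possible without choosing the distribution and without estimating $\rho^2$. The answer rests on a structure shared by the three distributions that Alonso-Revenga et al.\ (2017) use in their simulations.

\begin{definition}[Clump model]\label{clump}
The units of cluster $\ell$ are divided into $K_\ell$ unobserved clumps, of positive sizes $b_1^{(\ell)},\dots,b_{K_\ell}^{(\ell)}$ adding up to $n_\ell$. Given the array $\bb$ of all these sizes, each clump independently receives a category with distribution $\bp(\bt)$, and all its units fall into that category.
\end{definition}

The array $\bb$ may be fixed or random, and different clusters may be divided by different mechanisms. A cluster satisfies (\ref{moments}) with $\rho^2$ equal to the probability that two of its units, chosen at random, share a clump. The three distributions arise as follows.
\begin{itemize}
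\item The Dirichlet-multinomial (DM) distribution of Mosimann (1962) comes from the Ewens partition with parameter $\gamma=(1-\rho^2)/\rho^2$ (Blackwell and MacQueen, 1973).
\item The random-clumped (RC) distribution of Morel and Nagaraj (1993) has one clump of size $Bin(n,\rho)$, omitted if empty, and the other units are singletons.
\item The $n$-inflated (NI) distribution of Altham and Cohen has a single clump with probability $\rho^2$, and $n$ singletons otherwise.
\end{itemize}
Definition \ref{clump} asks for more than two moments. It is forced, however, if the model is to survive the collapsing of a table.

\begin{proposition}\label{merge}
Fix $n$. For every $M$ and every probability vector $\bp$ on $M$ cells, let $P_{\bp}$ be a distribution of tables with total $n$ and mean $n\bp$. Suppose that every map $g:\{1,\dots,M\}\to\{1,\dots,M'\}$, applied to the categories of the units, carries $P_{\bp}$ to $P_{g(\bp)}$, where $g(\bp)$ is the image distribution. Then the $P_{\bp}$ form a clump model, with a distribution of clump sizes that does not depend on $\bp$.
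\end{proposition}

\begin{proof}
See Appendix \ref{A1}.
\end{proof}

Our method is to shuffle each cluster and record its categories in their order of first appearance. These lists have a partial likelihood that involves $\bt$ alone. The main results are the following.
\begin{enumerate}
\item The partial likelihood gives confidence regions of guaranteed level for all $N$, $M$, $M_0$, cluster sizes and clump sizes (Theorem \ref{exact}).
\item If the cell probabilities have bounded ratios, its effective sample size is of the order of the number of non-empty cells in the $N$ tables, up to a remainder that depends on the design (Theorem \ref{risk}). If also $M_0$ is fixed and the design is bounded, Wilks' theorem holds with no correction (Theorem \ref{wilks}). This includes $N=1$, where quasi-likelihood is inconsistent.
\item For sufficiently large clusters, the lists contain all that can be used in the worst case over clump sizes (Theorem \ref{ramsey}). Under the conditions in item 2, and with $M\to\infty$, the estimators attain the exact local minimax constant for such clusters when $\log N=o(\sqrt M)$. For sparse tables, of any sizes, they are as efficient as if the clumps were observed (Theorem \ref{sharp}).
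\end{enumerate}

Several ingredients are known. Clump models appear in probability as species sampling models (Pitman, 1996) and as divide and color models (Steif and Tykesson, 2019). Proposition \ref{merge} is an elementary finite counterpart of the representation of symmetric random measures (Kallenberg, 2005), and we do not claim it as new. The likelihood has the form introduced by Luce (1959), Cox (1972) and Plackett (1975). We use the martingale method of Andersen and Gill (1982), and the least favourable submodel for Cox regression of Begun et al.\ (1983). The use of Ramsey's theorem to reduce a procedure to one based on order is borrowed from Moran et al.\ (1985).

The closest method for clustered data is within-cluster resampling (Hoffman et al., 2001), with its averaged version (Williamson et al., 2003). It keeps one random unit per cluster, which is the first entry of our list. For particular parametric models of text, Elkan (2006) and Goldwater et al.\ (2006) showed why distinct words can matter more than word counts. To our knowledge, neither the partial likelihood for arbitrary clumping nor its optimality has been given before.

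Section \ref{sec2} defines the estimators. Section \ref{sec3} gives their risk and limit distribution, and Section \ref{sec4} their optimality. Section \ref{sec5} has two numerical examples and Section \ref{sec6} some concluding remarks. The proofs are collected in the Appendix.

\section{Partial likelihood estimators for log-linear models}\label{sec2}

Unless stated otherwise, we work under Definition \ref{clump} and conditionally on $\bb$.

Arrange the $n_\ell$ units of each table in a uniformly random order, and delete every unit whose category has already occurred. What remains is the \emph{list}
\[
\bR^{(\ell)}=(R_1^{(\ell)},\dots,R_{D_\ell}^{(\ell)}),
\]
where $D_\ell$ is the number of non-empty cells of $\bY^{(\ell)}$. Only the table is needed to produce it. Let $A_j^{(\ell)}$ be the set of all categories other than $R_1^{(\ell)},\dots,R_{j-1}^{(\ell)}$. The log partial likelihood, and its average over the shuffles, are
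\begin{equation}\label{PL}
L(\bt)=\sum_{\ell=1}^N\sum_{j=1}^{D_\ell}\log\frac{p_{R_j^{(\ell)}}(\bt)}{\sum_{r\in A_j^{(\ell)}}p_r(\bt)},
\qquad
\widetilde L(\bt)=\E\bigl[L(\bt)\mid \bY^{(1)},\dots,\bY^{(N)}\bigr].
\end{equation}
Let $\bmu(A)$ and $\bV(A)$ be the mean and the covariance matrix of $\bw_r$ when $r$ has distribution $\bp(\bt)$ conditioned on $A$. The gradient and the negative Hessian of $L$ are
\[
\bU(\bt)=\sum_{\ell,j}\bigl\{\bw_{R_j^{(\ell)}}-\bmu(A_j^{(\ell)})\bigr\},\qquad
\bJ(\bt)=\sum_{\ell,j}\bV(A_j^{(\ell)}).
\]
Those of $\widetilde L$, written $\widetilde{\bU}$ and $\widetilde{\bJ}$, are their conditional expectations. The terms with $j=1$ make both functions strictly concave.

\begin{definition}
Fix $\beta>1$, and let $\Theta_\beta$ be the compact convex set of those $\bt$ with $\max_rp_r(\bt)\le\beta\min_rp_r(\bt)$. The partial likelihood estimator and its averaged version are
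\[
\widehat{\bt}=\arg\max_{\bt\in\Theta_\beta}L(\bt),\qquad
\widetilde{\bt}=\arg\max_{\bt\in\Theta_\beta}\widetilde L(\bt).
\]
\end{definition}

The estimator $\widetilde{\bt}$ is not randomized. The terms of $\widetilde L$ with $j=1$ add up to $\sum_\ell n_\ell^{-1}\sum_rY_r^{(\ell)}\log p_r(\bt)$, the quasi-log-likelihood with equal weights for the clusters. The remaining terms are what quasi-likelihood leaves unused.

\begin{theorem}\label{exact}
For every $\bt_0\in\mathbb{R}^{M_0}$ and every $\bb$ the following hold.
\begin{enumerate}
\item[i)] The lists are independent, and $\bR^{(\ell)}$ is distributed as the sequence of distinct values among $K_\ell$ independent draws from $\bp(\bt_0)$.
\item[ii)] $\E[\exp\{L(\bt)-L(\bt_0)\}]=1$ for all $\bt$. Moreover $\E[\bU(\bt_0)]=\boldsymbol{0}$ and $\Var[\bU(\bt_0)]=\E[\bJ(\bt_0)]$.
\item[iii)] For $\alpha\in(0,1)$ and any probability measure $\Pi$ chosen in advance, the convex set
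\[
\Bigl\{\bt:\ e^{L(\bt)}>\alpha\int e^{L}\,d\Pi\Bigr\}
\]
contains $\bt_0$ with probability at least $1-\alpha$. The same holds with $\widetilde L$ in place of $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{A2}. The mixture in iii) is the device of Robbins (1970).
\end{proof}

\begin{remark}[Missing values]
Suppose that the units are examined in a recorded order unrelated to their categories. Let each be lost or kept by a rule that may depend on the clumps and on the categories recorded before it. Every recorded unit either repeats a recorded clump or brings a fresh draw from $\bp(\bt_0)$. Hence the proofs of ii) and iii) apply to $L$ computed from the recorded order.
\end{remark}

\section{Consistent estimators and tests without $\vartheta_n$ and $\rho^2$}\label{sec3}

Put
\[
\nu_\ell=\min(K_\ell,M),\qquad \nu=\sum_{\ell=1}^N\nu_\ell,\qquad
s_\ell=\sum_{i=1}^{K_\ell}\Bigl(\frac{b_i^{(\ell)}}{n_\ell}\Bigr)^2,\qquad
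\Lambda=\max_r\|\bw_r\|^2 .
\]
We always have $D_\ell\le\nu_\ell$. If $\bt_0\in\Theta_\beta$, then $\E[D_\ell]=\sum_r\{1-(1-p_r)^{K_\ell}\}\ge\nu_\ell/(2\beta)$. So $\nu$ has the order of the expected number of non-empty cells. For random $\bb$, $\E[s_\ell]=\vartheta_{n_\ell}/n_\ell$. The average of $\|\bw_r\|^2$ is $M_0$, so $\Lambda\ge M_0$. By symmetry, $\Lambda=M_0$ for every hierarchical model on a complete table.

\begin{theorem}\label{risk}
There are $c,C>0$, depending only on $\beta$, such that for all $N$, $M$, $M_0$, $\bW$, $\bb$ and all $\bt_0\in\Theta_\beta$,
\begin{align}
\E\|\widehat{\bt}-\bt_0\|^2&\le CM_0\Bigl\{\frac1\nu+e^{-c\nu/\Lambda}\Bigr\},\label{r1}\\
\E\|\widetilde{\bt}-\bt_0\|^2&\le CM_0\Bigl\{\min\Bigl(\frac1\nu,\ \frac1{N^2}\sum_{\ell=1}^Ns_\ell\Bigr)+e^{-c\nu/\Lambda}\Bigr\}.\label{r2}
\end{align}
\end{theorem}

\begin{proof}
See Appendix \ref{A3}.
\end{proof}

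For example, take the independence model and a single $I\times I$ table made of at least $I^2$ clumps. Then $\Lambda=M_0=2I-2$ and $\nu=I^2$. Both risks are $O(1/I)$, even if one clump holds almost all the units.

\begin{remark}[Comparison with quasi-likelihood]\label{compare}
The quasi maximum likelihood estimator (QMLE) fits $\bW^T\bp(\bt)$ by $\bW^T\widehat{\bp}$. Since $\bW^T\bS_{\bp(\bt_0)}\bW\succeq\bI/\beta$,
\begin{equation}\label{QL}
\E\|\bW^T(\widehat{\bp}-\bp(\bt_0))\|^2\ \ge\ \frac{M_0}{\beta}\,\frac{\sum_\ell n_\ell^2s_\ell}{(\sum_\ell n_\ell)^2}.
\end{equation}
The map $\bt\mapsto\bW^T\bp(\bt)$ is $\beta$-Lipschitz on $\Theta_\beta$. If the cluster sizes have bounded ratios, (\ref{r2}) therefore shows that the fit by $\widetilde{\bt}$ loses at most a constant factor to the QMLE, apart from the exponential remainder.
\end{remark}

In the limit theorems, $N$, $M$, $\bW$, $\bt_0$, the $n_\ell$ and $\bb$ may all change along the sequence, subject to the following condition.

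\medskip
\noindent\textbf{(A)} $M_0$ is fixed, $\Lambda$ is bounded, and $\bt_0\in\Theta_{\beta_0}$ for a fixed $\beta_0<\beta$.
\medskip

\noindent For a fixed model and a fixed $\bt_0$, this holds as soon as $\beta$ is large enough.

\begin{theorem}\label{wilks}
Assume (A) and $\nu\to\infty$, and let $\overline{\bJ}=\E[\bJ(\bt_0)]$.
\begin{enumerate}
\item[i)] $\bJ(\widehat{\bt})^{1/2}(\widehat{\bt}-\bt_0)\overset{\mathcal L}{\longrightarrow}\mathcal N(\boldsymbol{0},\bI)$.
\item[ii)] If $\bt_0$ lies in a linear subspace $\Theta'$ of fixed dimension $M_1<M_0$, then
\[
2\Bigl\{L(\widehat{\bt})-\max_{\Theta'\cap\Theta_\beta}L\Bigr\}\overset{\mathcal L}{\longrightarrow}\chi^2_{M_0-M_1}.
\]
\item[iii)] The mean square error matrix of $\widehat{\bt}$ is $\overline{\bJ}^{-1}+o(1/\nu)$. That of $\widetilde{\bt}$ is at most $\overline{\bJ}^{-1}+o(1/\nu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
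See Appendix \ref{A4}.
\end{proof}

The theorem holds along every sequence of arrays. By conditioning, i) and ii) hold for random $\bb$ whenever $\nu\to\infty$ in probability. Two cases are worth stating.

If $M$ is fixed and $N\to\infty$, take (\ref{model}) to be saturated. Then ii) is a goodness-of-fit test for any log-linear model. It needs no design effect, and the clusters may have arbitrary sizes and different correlations.

If $N$ and $\rho^2\in(0,1)$ are fixed, let $M$ and the $n_\ell$ tend to infinity. Then $\nu\to\infty$ in probability under DM and RC. Under NI the same holds given that not every cluster is a single clump. The QMLE is inconsistent here. Indeed, $\|\bW^T(\widehat{\bp}-\bp(\bt_0))\|$ is bounded, by (\ref{QL}) its unconditional second moment is at least $M_0\rho^2/(\beta N)$, and $\bt\mapsto\bW^T\bp(\bt)$ is $\Lambda$-Lipschitz on $\mathbb{R}^{M_0}$.

\section{Optimality for unknown clump sizes}\label{sec4}

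\subsection{Reduction of the tables to the lists}

The lists discard the magnitudes of the counts. The next result, which involves no asymptotics in $N$ or $M$, shows that for large clusters this costs nothing in the worst case. Write $\bK=(K_1,\dots,K_N)$. Decision rules may be randomized.

\begin{theorem}\label{ramsey}
Fix $N$, $M$, an integer $\overline K\ge M$, a finite set of decisions and $\varepsilon>0$. There is $n_0$ such that the following holds whenever all $n_\ell\ge n_0$. For every rule $\delta$ based on the tables there are
\begin{itemize}
\item a rule $\delta^\circ$ based on the lists alone, and
\item for each $\bK\in\{1,\dots,\overline K\}^N$, a random array $\bb$ with these numbers of clumps,
\end{itemize}
such that, for every $\bK$ and every probability vector $\bp$, the decisions of $\delta$ and $\delta^\circ$ have distributions within $\varepsilon$ in total variation.
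\end{theorem}

\begin{proof}
See Appendix \ref{A5}.
\end{proof}

By Theorem \ref{exact} i), the risk of $\delta^\circ$ depends on $\bb$ only through $\bK$. So for any loss with values in $[0,1]$, and for all $\bp$ and $\bK$ at once, it exceeds the worst-case risk of $\delta$ over the clump sizes by at most $\varepsilon$.

\subsection{Minimax rate and exact constant}

Let $\mathcal B(\bK)$ be the set of arrays with totals $n_\ell$ and at least $K_\ell$ clumps in cluster $\ell$. In this subsection $\nu$ is computed from $\bK$, and $\bT$ ranges over all estimators based on the tables.

\begin{theorem}\label{rate}
There is $c>0$, depending only on $\beta$, such that if all $n_\ell$ exceed a threshold depending on $N$, $\bW$, $\bK$ and $\beta$, then
\[
\inf_{\bT}\ \sup_{\bt\in\Theta_\beta,\ \bb\in\mathcal B(\bK)}\E_{\bt,\bb}\|\bT-\bt\|^2\ \ge\ \frac{cM_0}{\nu+M_0\Lambda}.
\]
\end{theorem}

\begin{proof}
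See Appendix \ref{A6}.
\end{proof}

Together with (\ref{r1}), this shows that the minimax risk for such clusters has exact order $M_0/\nu$ when $\nu/\Lambda^2$ stays away from zero.

To state the constant, write $\boldsymbol{x}^{\otimes2}=\boldsymbol{x}\boldsymbol{x}^T$ and $p_r=p_r(\bt)$, and define
\[
\bmm(t)=\frac{\sum_rp_re^{-tp_r}\bw_r}{\sum_rp_re^{-tp_r}},\qquad
\bG(t)=\sum_{r=1}^Mp_re^{-tp_r}(\bw_r-\bmm(t))^{\otimes2}.
\]
The information matrix and the local risk are
\[
\cI_{\bK}(\bt)=\sum_{\ell=1}^N\int_0^{K_\ell}\bG(t)\,dt,
\]
\[
\mathcal R(\bT,\bb)=\sup_{\|\bt-\bt_0\|\le\nu^{-1/4}}\E_{\bt,\bb}\bigl[(\bT-\bt)^T\cI_{\bK}(\bt_0)(\bT-\bt)\bigr].
\]

\begin{theorem}\label{sharp}
Assume (A), $\nu\to\infty$ and $M\to\infty$.
\begin{enumerate}
\item[i)] For $\bT=\widehat{\bt}$ and for $\bT=\widetilde{\bt}$, and for any cluster sizes $n_\ell\ge K_\ell$,
\[
\limsup\ \sup_{\bb\in\mathcal B(\bK)}\mathcal R(\bT,\bb)\le M_0.
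\]
\item[ii)] (Sparse tables.) Let $\max_\ell K_\ell/M\to0$. Then $\cI_{\bK}(\bt_0)=\nu\bW^T\bS_{\bp(\bt_0)}\bW+o(\nu)$. For any arrays $\bb$ with exactly $K_\ell$ clumps in cluster $\ell$, even if they are known,
\[
\liminf\ \inf_{\bT}\mathcal R(\bT,\bb)\ge M_0.
\]
\item[iii)] (Large clusters.) Let $\bK$ be arbitrary and $\log N=o(\sqrt M)$. If all $n_\ell$ exceed a threshold depending on $N$, $\bW$, $\bK$ and $\bt_0$, then
\[
\liminf\ \inf_{\bT}\sup_{\bb\in\mathcal B(\bK)}\mathcal R(\bT,\bb)\ge M_0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{A7}.
\end{proof}

The estimators do not use $\bK$, so they attain these bounds for all $\bK$ simultaneously.

\section{Numerical examples}\label{sec5}

\subsection{Housing satisfaction (Brier, 1980)}

These data, reproduced by Alonso-Revenga et al.\ (2017), consist of twenty $3\times3$ tables of sizes $5$ and $3$. They have $60$ non-empty cells, so $L$ has $60$ terms, whereas keeping one household per neighbourhood leaves $20$. One neighbourhood has four households in cell $(2,2)$ and one in cell $(3,2)$. Its list begins with $(2,2)$ with probability $4/5$, and its contribution to $\widetilde L$ is
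\[
\log p_{22}+\log p_{32}-\tfrac45\log(1-p_{22})-\tfrac15\log(1-p_{32}).
\]

\subsection{Gain in efficiency for sparse tables}

Assume (A), let the clusters be identically distributed with a fixed size $n$, and let $N,M\to\infty$. The asymptotic covariance matrices of the QMLE and of $\widehat{\bt}$ are both multiples of $(\bW^T\bS_{\bp(\bt_0)}\bW)^{-1}$. The factor is $\vartheta_n/(nN)$ for the QMLE, by the delta method. It is $1/(N\E[K])$ for $\widehat{\bt}$, by Theorem \ref{wilks} and (\ref{small}) below. Table \ref{tab} gives the ratio of the two, computed from the formulas shown.

\begin{table}[htbp]\centering
\begin{tabular}{llccc}\hline
 & $\E[K]$ & $n=5$ & $n=20$ & $n=100$\\\hline
DM & $\sum_{i=0}^{n-1}\gamma/(\gamma+i)$ & 1.31 & 1.89 & 2.86\\
RC & $n(1-\rho)+1-(1-\rho)^n$ & 1.39 & 3.16 & 13.13\\
NI & $\rho^2+(1-\rho^2)n$ & 1.60 & 4.38 & 19.38\\\hline
\end{tabular}
\caption{Asymptotic efficiency $\vartheta_n\E[K]/n$ of $\widehat{\bt}$ relative to the QMLE in sparse tables, for $\rho^2=0.25$.}\label{tab}
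\end{table}

\section{Concluding remarks}\label{sec6}

The design effect measures the precision of the pooled proportions, and the tables can hold much more information than that. Under the clump model and the conditions above, each non-empty cell is worth about one independent observation, whatever the intracluster correlation. One concave likelihood extracts this information for the DM, RC and NI distributions and for every other clump model.

The results have limits. They use the clump model, and are not claimed under (\ref{moments}) alone. Apart from Theorems \ref{exact} and \ref{ramsey}, they need cell probabilities of comparable size. The cluster sizes required in Theorems \ref{ramsey}, \ref{rate} and \ref{sharp} iii) come from Ramsey's theorem and are enormous, although no guarantee for the estimators depends on them. Finally, the chi-square test is randomized, and its information per cluster is at most of order $M$. For dense tables with weak correlation, $\widetilde{\bt}$ keeps the quasi-likelihood rate in the sense of Remark \ref{compare}, but we have not constructed tests or confidence regions that do so.

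\begin{thebibliography}{99}\small
\bibitem{afroz} Afroz, F., Parry, M. and Fletcher, D. (2020). Estimating overdispersion in sparse multinomial data. \emph{Biometrics} 76, 834--842.
\bibitem{amp16} Alonso-Revenga, J. M., Mart\'{\i}n, N. and Pardo, L. (2016). Semiparametric clustered overdispersed multinomial goodness-of-fit of log-linear models. arXiv:1609.07330.
\bibitem{amp17} Alonso-Revenga, J. M., Mart\'{\i}n, N. and Pardo, L. (2017). New improved estimators for overdispersion in models with clustered multinomial data and unequal cluster sizes. \emph{Stat. Comput.} 27, 193--217. arXiv:1504.00397.
\bibitem{altham} Altham, P. M. E. (1976). Discrete variable analysis for individuals grouped into families. \emph{Biometrika} 63, 263--269.
\bibitem{ag} Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. \emph{Ann. Statist.} 10, 1100--1120.
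\bibitem{begun} Begun, J. M., Hall, W. J., Huang, W.-M. and Wellner, J. A. (1983). Information and asymptotic efficiency in parametric-nonparametric models. \emph{Ann. Statist.} 11, 432--452.
\bibitem{bm} Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via P\'olya urn schemes. \emph{Ann. Statist.} 1, 353--355.
\bibitem{blm} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem{brier} Brier, S. S. (1980). Analysis of contingency tables under cluster sampling. \emph{Biometrika} 67, 591--596.
\bibitem{budig} Budig, S., Schaarschmidt, F. and Menssen, M. (2026). Prediction intervals for overdispersed multinomial data with application to historical controls. arXiv:2603.20349.
\bibitem{cohen} Cohen, J. E. (1976). The distribution of the chi-squared statistic under clustered sampling from contingency tables. \emph{J. Amer. Statist. Assoc.} 71, 665--670.
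\bibitem{cox} Cox, D. R. (1972). Regression models and life-tables. \emph{J. Roy. Statist. Soc. B} 34, 187--220.
\bibitem{elkan} Elkan, C. (2006). Clustering documents with an exponential-family approximation of the Dirichlet compound multinomial distribution. \emph{Proc. 23rd ICML}, 289--296.
\bibitem{gl} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\bibitem{ggj} Goldwater, S., Griffiths, T. L. and Johnson, M. (2006). Interpolating between types and tokens by estimating power-law generators. \emph{Adv. Neural Inf. Process. Syst.} 18.
\bibitem{hh} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\bibitem{hsw} Hoffman, E. B., Sen, P. K. and Weinberg, C. R. (2001). Within-cluster resampling. \emph{Biometrika} 88, 1121--1134.
\bibitem{kall} Kallenberg, O. (2005). \emph{Probabilistic Symmetries and Invariance Principles}. Springer.
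\bibitem{luce} Luce, R. D. (1959). \emph{Individual Choice Behavior}. Wiley.
\bibitem{msm} Moran, S., Snir, M. and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. \emph{J. ACM} 32, 938--949.
\bibitem{mn} Morel, J. G. and Nagaraj, N. K. (1993). A finite mixture distribution for modelling multinomial extra variation. \emph{Biometrika} 80, 363--371.
\bibitem{mos} Mosimann, J. E. (1962). On the compound multinomial distribution, the multivariate $\beta$-distribution, and correlations among proportions. \emph{Biometrika} 49, 65--82.
\bibitem{nm} Neerchal, N. K. and Morel, J. G. (1998). Large cluster results for two parametric multinomial extra variation models. \emph{J. Amer. Statist. Assoc.} 93, 1078--1087.
\bibitem{pit} Pitman, J. (1996). Some developments of the Blackwell--MacQueen urn scheme. \emph{IMS Lecture Notes Monogr. Ser.} 30, 245--267.
\bibitem{plack} Plackett, R. L. (1975). The analysis of permutations. \emph{Appl. Statist.} 24, 193--202.
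\bibitem{rs} Rao, J. N. K. and Scott, A. J. (1981). The analysis of categorical data from complex sample surveys. \emph{J. Amer. Statist. Assoc.} 76, 221--230.
\bibitem{rob} Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.} 41, 1397--1409.
\bibitem{st} Steif, J. E. and Tykesson, J. (2019). Generalized divide and color models. \emph{ALEA} 16, 899--955.
\bibitem{tropp} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\bibitem{wds} Williamson, J. M., Datta, S. and Satten, G. A. (2003). Marginal analyses of clustered data when cluster size is informative. \emph{Biometrics} 59, 36--42.
\end{thebibliography}

\appendix
\section{Appendix}

Quantities without an argument are evaluated at the true parameter, and $p(A)=\sum_{r\in A}p_r$. On $\Theta_\beta$ we have $1/(\beta M)\le p_r\le\beta/M$. For a unit vector $\bh$ we write $f_r=\bh^T\bw_r$ and $\mu(A)=\bh^T\bmu(A)$, so that
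\[
\sum_rf_r=0,\qquad \sum_rf_r^2=M.
\]
The constants $c,C>0$ depend only on $\beta$, except in Sections \ref{A4} and \ref{A7}, where they may also depend on the bounds in (A).

We use the Efron--Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1). If $Z$ is a function of independent variables and $Z_{-i}$ does not depend on the $i$-th of them, then $\Var[Z]\le\sum_i\E(Z-Z_{-i})^2$.

\subsection{Proof of Proposition \ref{merge}}\label{A1}

Take the uniform vector on $k$ cells, and let $\pi_k$ be the distribution of the partition of $n$ formed by the non-zero counts. The table is invariant under permutations of the cells. Hence, given the partition, its parts occupy distinct cells chosen uniformly. Independent uniform cells are distinct with probability at least $1-n^2/k$. So the table is within $n^2/k$, in total variation, of the clump model with sizes drawn from $\pi_k$. By merging cells, the same holds for $P_{\bp}$ whenever $k\bp$ has integer entries.

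Let $k$ run through a subsequence of the factorials along which $\pi_k$ converges. The limit proves the claim for all rational $\bp$.

It remains to show that $P_{\bp}$ is continuous in $\bp$. Let $\bp$ and $\bp'$ be at total variation distance $\varepsilon$. They are the margins of a vector $\boldsymbol{q}$ on $M\times M$ cells with off-diagonal mass $\varepsilon$. The margins of a table drawn from $P_{\boldsymbol{q}}$ have distributions $P_{\bp}$ and $P_{\bp'}$. They differ only if some unit is off the diagonal, which has probability at most $n\varepsilon$. \qed

\subsection{Proof of Theorem \ref{exact}}\label{A2}

Number the clumps of each cluster in the order in which the shuffled units meet them. This order is independent of the categories. Hence the categories of the numbered clumps, which we call the \emph{draws}, are independent with distribution $\bp$. The list is their sequence of distinct values, which proves i).

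Go through the draws one cluster after another. For a draw $\xi$, let $A$ be the set of categories not yet seen in its cluster, and call the draw \emph{new} if $\xi\in A$. Let $\mathcal G$ be generated by all earlier draws and by the indicator that this one is new. These $\sigma$-fields increase from draw to draw, and for a new draw
\begin{equation}\label{key}
\Pr(\xi=r\mid\mathcal G)=p_r/p(A),\qquad r\in A.
\end{equation}
Now $\exp\{L(\bt)-L(\bt_0)\}$ is a product over the draws. The factor is $1$ for a repeated draw, and it is the likelihood ratio of (\ref{key}) for a new one. Every factor has conditional mean $1$. Likewise, $\bU$ is a sum of martingale differences $1\{\xi\in A\}(\bw_\xi-\bmu(A))$, whose conditional covariance matrices add up to $\bJ$. This proves ii).

By Fubini's theorem, $\int e^{L-L(\bt_0)}d\Pi$ has mean $1$. With $\widetilde L$ the mean is at most $1$, by Jensen's inequality. Markov's inequality gives iii), and the sets are convex because the functions are concave. \qed

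\medskip
We note one consequence. Let $u_\ell$ be the contribution of cluster $\ell$ to $\bh^T\bU$, and let $\bt_0\in\Theta_\beta$. Bounding each conditional variance by a second moment gives
\begin{equation}\label{varU}
\E[u_\ell^2]\le\sum_rf_r^2\Pr(Y_r^{(\ell)}>0)\le\sum_rf_r^2\min(1,\beta K_\ell/M)\le\beta\nu_\ell .
\end{equation}

\subsection{Proof of Theorem \ref{risk}}\label{A3}

We first bound the curvature from below, and then the variance of the averaged score from above.

\begin{lemma}\label{curv}
Let $\bt_0\in\Theta_\beta$. With probability at least $1-CM_0e^{-c\nu/\Lambda}$, both $\bJ(\bt)\succeq c\nu\bI$ and $\widetilde{\bJ}(\bt)\succeq c\nu\bI$ hold for all $\bt\in\Theta_\beta$.
\end{lemma}

\begin{proof}
Suppose that the complement $S$ of $A$ has at most $M/2$ elements. Then $(\sum_Af_r)^2=(\sum_Sf_r)^2\le|A|\sum_Sf_r^2$. Hence, at every $\bt\in\Theta_\beta$,
\begin{equation}\label{VA}
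\beta\,\bh^T\bV(A)\bh\ \ge\ \frac1M\min_x\sum_{r\in A}(f_r-x)^2\ \ge\ 1-\frac2M\sum_{r\in S}f_r^2 .
\end{equation}
Put $\eta=1/(128\beta)$, $k_\ell=\lceil\eta\nu_\ell\rceil\le K_\ell$ and $k=\sum_\ell k_\ell\ge\eta\nu$. Call the first $k_\ell$ draws of cluster $\ell$ \emph{early}. Before an early draw, at most $k_\ell-1<\eta M$ categories have been seen. So (\ref{VA}) applies to it, and it is new with conditional probability at least $1/2$. By the Azuma--Hoeffding inequality, the number $D'$ of new early draws is at least $k/4$, except with probability $e^{-k/8}$.

Sum (\ref{VA}) over the new early draws. Each early draw enters fewer than $\eta M$ of the sets $S$, so
\[
\beta\bJ(\bt)\succeq D'\bI-2\eta\sum_{\xi\ \mathrm{early}}\bw_\xi^{\otimes2}.
\]
The last sum has independent positive semidefinite terms of norm at most $\Lambda$, and its mean has norm at most $m=\beta k$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), the norm of such a sum exceeds $8m$ with probability at most $M_0e^{-m/\Lambda}$. Outside the two exceptional events, $\beta\bJ(\bt)\succeq(k/8)\bI$ for all $\bt\in\Theta_\beta$.

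By Markov's inequality, this good event has conditional probability at least $1/2$ given the tables, except with twice its probability of failure. In that case $\beta\widetilde{\bJ}(\bt)\succeq(k/16)\bI$.
\end{proof}

\begin{lemma}\label{RB}
Let $\bt_0\in\Theta_\beta$ and $\widetilde u_\ell=\E[u_\ell\mid\bY^{(\ell)}]$. Then $\E[\widetilde u_\ell^2]\le C\nu_\ell^2s_\ell$.
\end{lemma}

\begin{proof}
We omit $\ell$ except in $\nu_\ell$ and $s_\ell$. Give the clumps fixed labels $i=1,\dots,K$, with categories $\xi_i$ and masses $\omega_i=b_i/n$. Shuffle the units by giving them independent exponential times of rate $1/n$. Clump $i$ is then first met at an exponential time $\tau_i$ of rate $\omega_i$, and all the $\tau_i$ and $\xi_i$ are independent. Given the $\xi_i$, the distribution of the list depends only on the table. Hence $\widetilde u=\E[u\mid\xi_1,\dots,\xi_K]$.

Let $u_{-i}$ be computed without clump $i$, and let $\Delta_i(t)$ be the value of $u-u_{-i}$ when $\tau_i=t$. The inequalities of Efron--Stein, Jensen and Minkowski give
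\begin{equation}\label{ES}
\E[\widetilde u^2]\le\sum_i\Bigl(\int_0^\infty\omega_ie^{-\omega_it}\,\{\E\Delta_i(t)^2\}^{1/2}dt\Bigr)^2 .
\end{equation}

\emph{Step 1: the effect of one clump.} In the data without clump $i$, let $A_j$ be the set of unseen categories just before the $j$-th entry of the list, and let $t_j$ be the time of that entry. Let $T_r\le\infty$ be the first time of category $r$, and let $j(r)$ be its position if $T_r<\infty$. Put
\[
A(t)=\{r:T_r>t\},\qquad H_r=\sum_{j:\,r\in A_j}\frac1{|A_j|}.
\]
Suppose that $\xi_i=r$. If $r\notin A(t)$, then $\Delta_i(t)=0$. Otherwise
\begin{align*}
\Delta_i(t)={}&f_r-\mu(A(t))-1\{T_r<\infty\}\bigl(f_r-\mu(A_{j(r)})\bigr)\\
&+\sum_{j:\,t<t_j<T_r}\bigl(\mu(A_j)-\mu(A_j\setminus\{r\})\bigr).
\end{align*}
For $r\in A$ and $|A|\ge2$,
\[
|\mu(A)-\mu(A\setminus\{r\})|=\frac{p_r|f_r-\mu(A)|}{p(A\setminus\{r\})}\le\frac{2\beta}{|A|}|f_r-\mu(A)|.
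\]
So $|\Delta_i(t)|$ is at most a constant times
\[
(1+H_r)|f_r|+|\mu(A(t))|+1\{T_r<\infty\}|\mu(A_{j(r)})|+\sum_{j:\,t_j>t,\ r\in A_j}\frac{|\mu(A_j)|}{|A_j|}.
\]
We square each of these four terms and sum over $r\in A(t)$, using $\mu(A)^2\le\beta|A|^{-1}\sum_{r\in A}f_r^2$. The second term gives at most $\beta\sum_{r\in A(t)}f_r^2$. The third gives
\[
\sum_{j:\,t_j>t}\mu(A_j)^2\le\beta\sum_{r\in A(t)}f_r^2H_r .
\]
The sets $A_j$ are nested and have distinct sizes, so the fourth gives
\[
\sum_{j,j':\ t_j,t_{j'}>t}\frac{|\mu(A_j)|\,|\mu(A_{j'})|}{\max(|A_j|,|A_{j'}|)}\le2\pi\sum_{j:\,t_j>t}\mu(A_j)^2,
\]
by Hilbert's inequality $\sum_{k,m\ge1}x_kx_m/(k+m)\le\pi\sum_kx_k^2$. Since $\Pr(\xi_i=r)\le\beta/M$, we obtain
\begin{equation}\label{Delta}
\E\Delta_i(t)^2\le\frac CM\sum_rf_r^2\,\E\bigl[(1+H_r)^21\{T_r>t\}\bigr].
\end{equation}

\emph{Step 2: moments.} For the $k$-th draw of the data without clump $i$, let $q_k$ be the conditional probability, given its $\sigma$-field $\mathcal G_k$, that it is the first appearance of $r$. By (\ref{key}), $H_r\le\beta\sum_kq_k$. There is at most one first appearance, so $\E[\sum_{k'\ge k}q_{k'}\mid\mathcal G_k]\le1$. Successive conditioning gives
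\[
\E\Bigl(\sum_kq_k\Bigr)^4\le24\,\E\sum_{k_1\le k_2\le k_3\le k_4}q_{k_1}q_{k_2}q_{k_3}q_{k_4}\le24.
\]
Next, with $\psi(t)=\sum_{i'=1}^K(1-e^{-\omega_{i'}t})$,
\[
\Pr(T_r>t)=\prod_{i'\ne i}\bigl\{1-p_r(1-e^{-\omega_{i'}t})\bigr\}\le\exp\{1-\psi(t)/(\beta M)\}.
\]
Apply the Cauchy--Schwarz inequality in (\ref{Delta}) and substitute in (\ref{ES}). This gives
\[
\E[\widetilde u^2]\le C\sum_ia(\omega_i)^2,\qquad a(\omega)=\int_0^\infty\omega e^{-\omega t}e^{-\psi(t)/(4\beta M)}dt .
\]

\emph{Step 3: summation.} We have
\[
\sum_ia(\omega_i)=\int_0^\infty\psi'(t)e^{-\psi(t)/(4\beta M)}dt\le\min(K,4\beta M)\le4\beta\nu_\ell.
\]
The function $a(\omega)$ is non-decreasing, as the substitution $x=\omega t$ shows, and $y(\omega)=a(\omega)/\omega$ is non-increasing. Let $\Omega$ be the mass of a clump chosen with probabilities $\omega_i$. Two applications of Chebyshev's association inequality give
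\begin{align*}
\sum_ia(\omega_i)^2&=\E[a(\Omega)y(\Omega)]\le\E[\Omega\,y(\Omega)]\,\E[y(\Omega)]\\
&\le\E[\Omega]\,(\E[y(\Omega)])^2=s_\ell\Bigl(\sum_ia(\omega_i)\Bigr)^2 .
\end{align*}
This proves the lemma.
\end{proof}

We can now prove the theorem. On the event of Lemma \ref{curv},
\[
0\le L(\widehat{\bt})-L(\bt_0)\le\|\bU\|\,\|\widehat{\bt}-\bt_0\|-\tfrac12c\nu\|\widehat{\bt}-\bt_0\|^2,
\]
and similarly for $\widetilde{\bt}$. Hence on this event
\begin{equation}\label{basic}
\|\widehat{\bt}-\bt_0\|\le C\|\bU\|/\nu,\qquad \|\widetilde{\bt}-\bt_0\|\le C\|\widetilde{\bU}\|/\nu .
\end{equation}
For $\bt\in\Theta_\beta$ the entries of $\bW\bt$ have mean zero and range at most $\log\beta$, so $\|\bt\|\le\log\beta$. The exceptional event therefore contributes at most $CM_0e^{-c\nu/\Lambda}$ to either risk.

The $u_\ell$ are independent and centred. Summing (\ref{varU}) over the clusters and over an orthonormal basis of vectors $\bh$ gives $\E\|\widetilde{\bU}\|^2\le\E\|\bU\|^2\le\beta M_0\nu$. This proves (\ref{r1}), and also (\ref{r2}) with the first entry of the minimum.

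For the second entry there are two cases. If at least $N/2$ clusters have $\nu_\ell=M$, then $\nu\ge NM/2$, and Lemma \ref{RB} gives $\E\|\widetilde{\bU}\|^2/\nu^2\le CM_0N^{-2}\sum_\ell s_\ell$. Otherwise at least $N/2$ clusters have $\nu_\ell=K_\ell$, and for them $s_\ell\ge1/\nu_\ell$. By the Cauchy--Schwarz inequality, $1/\nu\le4N^{-2}\sum_\ell s_\ell$, and the bound already proved suffices. \qed

\subsection{Proof of Theorem \ref{wilks}}\label{A4}

By Lemma \ref{curv}, Theorem \ref{exact} ii) and (\ref{varU}), eventually
\begin{equation}\label{Jbar}
c\nu\bI\preceq\overline{\bJ}\preceq\beta\nu\bI.
\end{equation}

We show that $\bJ$ is concentrated. Deleting a repeated draw does not change $\bJ$. Deleting a new draw, of category $r$, moves $r$ down the list or removes it. This changes the term of $r$ by at most $C$. Any other term $\bV(A)$ either stays the same or becomes $\bV(A\cup\{r\})$, a change of at most $C/|A|$. A cluster has at most $\nu_\ell$ terms, and their sets have distinct sizes, so the total change is at most $C(1+\log\nu)$. There are at most $\nu$ new draws. By the Efron--Stein and Jensen inequalities,
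\[
\E\|\widetilde{\bJ}-\overline{\bJ}\|^2\le\E\|\bJ-\overline{\bJ}\|^2\le C\nu(1+\log\nu)^2=o(\nu^2).
\]

Each $\bV(A)$ has bounded derivatives in $\bt$. So $\bJ(\cdot)$ and $\widetilde{\bJ}(\cdot)$ are $C\nu$-Lipschitz, and both equal $\overline{\bJ}+o_P(\nu)$ uniformly on shrinking neighbourhoods of $\bt_0$. By (A), $\Theta_\beta$ contains a ball of fixed radius about $\bt_0$. By (\ref{basic}), the estimators are within $O_P(\nu^{-1/2})$ of $\bt_0$, so they solve their score equations with probability tending to one. Therefore
\begin{equation}\label{lin}
\widehat{\bt}-\bt_0=\overline{\bJ}^{-1}\bU+o_P(\nu^{-1/2}),\qquad
\widetilde{\bt}-\bt_0=\overline{\bJ}^{-1}\widetilde{\bU}+o_P(\nu^{-1/2}).
\end{equation}

The martingale $\boldsymbol{Z}=\overline{\bJ}^{-1/2}\bU$ has increments bounded by $C\nu^{-1/2}$. Its conditional covariance $\overline{\bJ}^{-1/2}\bJ\,\overline{\bJ}^{-1/2}$ tends to $\bI$ in probability. By the martingale central limit theorem (Hall and Heyde, 1980, Section 3.2), $\boldsymbol{Z}$ is asymptotically standard normal. This proves i).

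The argument for (\ref{basic}) also applies to the maximizer over $\Theta'\cap\Theta_\beta$. Uniformly for bounded $\boldsymbol{x}$,
\[
L(\bt_0+\overline{\bJ}^{-1/2}\boldsymbol{x})-L(\bt_0)=\boldsymbol{x}^T\boldsymbol{Z}-\tfrac12\|\boldsymbol{x}\|^2+o_P(1).
\]
Up to $o_P(1)$, the statistic in ii) is thus the squared distance from $\boldsymbol{Z}$ to the non-random subspace $\overline{\bJ}^{1/2}\Theta'$. This proves ii).

The quadratic variation of $\bU$ is at most $C\nu$, so Burkholder's inequality gives $\E\|\widetilde{\bU}\|^4\le\E\|\bU\|^4\le C\nu^2$. By (\ref{basic}) and Lemma \ref{curv}, all terms in (\ref{lin}), multiplied by $\sqrt\nu$, have bounded fourth moments. Hence the remainders have mean square $o(1/\nu)$. Since $\Var[\widetilde{\bU}]\preceq\Var[\bU]=\overline{\bJ}$, iii) follows. \qed

\subsection{Proof of Theorem \ref{ramsey}}\label{A5}

We choose clump sizes of very different magnitudes, so that a count reveals only the largest clump in its cell. Ramsey's theorem then supplies magnitudes of which $\delta$ uses only the order.

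Fix an integer $Q\ge\max(2,\,4NM\overline K/\varepsilon)$. An integer $X$ is chosen below, and $n_0=2\overline KQ^X+1$. For $x=1,\dots,X$, let the $B_x$ be independent, with $B_x$ uniform on $\{Q^x+1,\dots,2Q^x\}$.

\emph{Ideal tables.} Let $\bR$ be an $N$-tuple of lists, and let $S\subset\{1,\dots,X\}$ have $\sum_\ell(D_\ell-1)$ elements. Assign the elements of $S$, in decreasing order, to the entries
\[
R_2^{(1)},\dots,R_{D_1}^{(1)},\ R_2^{(2)},\dots,R_{D_2}^{(2)},\ \dots,\ R_2^{(N)},\dots,R_{D_N}^{(N)}.
\]
Give the count $B_x$ to the cell that receives $x$. Put the remaining units of cluster $\ell$ in cell $R_1^{(\ell)}$. Let $G(\bR,S)$ be the distribution of the decision of $\delta$ on these tables.

\emph{Choice of magnitudes.} Divide the simplex of distributions on the decisions into finitely many parts of diameter at most $\varepsilon/2$ in total variation. Colour each $S$ with $|S|\le N(M-1)$ by recording the part that contains $G(\bR,S)$, for every $\bR$ that matches $|S|$. The number of colours is bounded independently of $\delta$, $X$ and the $n_\ell$. Apply the finite Ramsey theorem to each size of subset in turn. For $X$ large enough, there is a set $F\subset\{1,\dots,X\}$ of $N\overline K$ elements on whose subsets the colour depends only on the size.

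Let $\delta^\circ(\bR)$ have distribution $G(\bR,S)$, for one fixed $S\subset F$ of the matching size.

\emph{The random array.} Given $\bK$, assign elements $x_i^{(\ell)}$ of $F$, strictly decreasing in the lexicographic order of $(\ell,i)$, to the clumps with $i\ge2$. For these put $b_i^{(\ell)}=B_{x_i^{(\ell)}}$, and let the first clump of each cluster contain the remaining units.

Condition on the categories of the clumps. Let $\bR$ list their distinct values in the order of the index $i$. By Theorem \ref{exact} i), $\bR$ has the same unconditional distribution as the lists obtained by shuffling. Call a clump \emph{leading} if it has the smallest index of its category in its cluster. Let $S\subset F$ consist of the elements assigned to the leading clumps with $i\ge2$.

Condition also on the sizes of the clumps that are not leading. The count of a cell $R_j^{(\ell)}$ with $j\ge2$ is then $B_x$, for its element $x\in S$, plus a fixed amount of at most $2\overline KQ^{x-1}$. Such a shift changes the distribution of $B_x$ by at most $2\overline K/Q$ in total variation. These counts are independent and, together with $\bR$, they determine the tables. So the tables are within $2NM\overline K/Q\le\varepsilon/2$ of the ideal tables for $(\bR,S)$.

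The decision of $\delta$ is therefore within $\varepsilon/2$ of $G(\bR,S)$, and hence within $\varepsilon$ of $\delta^\circ(\bR)$. This holds for every assignment of categories, so it holds for every $\bp$. \qed

\subsection{Proof of Theorem \ref{rate}}\label{A6}

We use the van Trees inequality (see Gill and Levit, 1995). In a smooth model, take a continuously differentiable prior density with compact support and finite information matrix $\bI_0$. Then the Bayes mean square error matrix of any estimator is at least $(\bI_1+\bI_0)^{-1}$, where $\bI_1$ is the prior mean of the Fisher information.

The cube $[-a,a]^{M_0}$, with $a=\log\beta/(2\sqrt{M_0\Lambda})$, lies in $\Theta_\beta$. The product of cosine-squared densities on it has $\bI_0=(\pi/a)^2\bI\preceq CM_0\Lambda\bI$.

Let $K_\ell'=K_\ell$ if $K_\ell\le M$, and let $K'_\ell=\overline K\ge\max_\ell K_\ell$ otherwise. In the first case the list is a function of $K_\ell$ draws, whose information is at most $\beta K_\ell\bI$. In the second case, as $\overline K\to\infty$, the list converges in total variation, uniformly on $\Theta_\beta$, to the complete list from infinitely many draws. By (\ref{key}), the log-likelihood of the complete list is its contribution to $L$. As in (\ref{varU}), its information is at most $\beta M\bI$. So for large $\overline K$, every estimator based on the lists, with values in the cube, has Bayes risk at least $cM_0/(\nu+M_0\Lambda)$ under $\bK'$.

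Given $\bT$, project it on the cube, which cannot increase its loss, and round it to a fine finite grid. Then apply Theorem \ref{ramsey} with a small $\varepsilon$. Both steps cost arbitrarily little, uniformly in $\bT$. The random array for $\bK'$ takes its values in $\mathcal B(\bK)$, so the bound follows. \qed

\subsection{Proof of Theorem \ref{sharp}}\label{A7}

We first identify $\overline{\bJ}$. Note that $\bG(0)=\bW^T\bS_{\bp}\bW$, and that
\begin{equation}\label{mins}
\bh^T\bG(t)\bh=\min_x\sum_rp_re^{-tp_r}(f_r-x)^2,\qquad
p(A)\,\bh^T\bV(A)\bh=\min_x\sum_{r\in A}p_r(f_r-x)^2,
\end{equation}
with both minima attained in $|x|\le\sqrt\Lambda$. In particular, $\bG(t)$ is non-increasing.

\begin{lemma}\label{info}
Let $M_0$ and $\Lambda$ be bounded. Uniformly in $\bK$ and in the true parameter $\bt\in\Theta_\beta$,
\[
\overline{\bJ}=\cI_{\bK}(\bt)+O(\nu M^{-1/4}).
\]
Moreover, $\cI_{\bK}$ is $C\nu$-Lipschitz on $\Theta_\beta$.
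\end{lemma}

\begin{proof}
It suffices to treat one cluster, with $K$ draws. A draw contributes $\E[p(A)\bV(A)]$ to $\overline{\bJ}$, and $A$ omits fewer than $K$ cells. So (\ref{mins}) gives
\begin{equation}\label{small}
\overline{\bJ}=K\bG(0)+O(K^2/M),\qquad \int_0^K\bG(t)\,dt=K\bG(0)+O(K^2/M).
\end{equation}
This settles the case $K\le\sqrt M$.

For $K>\sqrt M$, first make the draws at the points of a unit Poisson process on $[0,K]$. The first times $T_r$ are then independent exponential variables with rates $p_r$. New categories arrive at rate $p(A(t))$, where $A(t)=\{r:T_r>t\}$. So the mean of $\bJ$ is $\int_0^K\E[p(A(t))\bV(A(t))]\,dt$. On the other hand,
\[
\bG(t)=\E\bigl[p(A(t))\bV(A(t))\bigr]+\E\bigl[p(A(t))\{\bmu(A(t))-\bmm(t)\}^{\otimes2}\bigr].
\]
The norm of the last term is at most
\[
C\,\E\Bigl\|\sum_rp_r1\{T_r>t\}(\bw_r-\bmm(t))\Bigr\|
\le C\Bigl(\sum_rp_r^2e^{-tp_r}\Bigr)^{1/2}\le\frac{C}{\sqrt M}\,e^{-t/(2\beta M)},
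\]
because the sum has mean zero and independent terms. Its integral over $[0,K]$ is $O(M^{-1/2}\min(K,M))$.

Now replace the Poisson number of draws by $K$. Each added or removed final draw changes $\bJ$ by at most $C$, so the mean changes by at most $C\sqrt K$. For $\sqrt M<K\le M^{3/2}$ this is $O(M^{-1/4}\min(K,M))$. For $K>M^{3/2}$, both lists are complete, and hence equal, except with probability $2Me^{-\sqrt M/\beta}$. Since $\|\bJ\|\le CM$, the first claim follows.

Finally, the gradient of $p_re^{-tp_r}$ in $\bt$ has norm at most $CM^{-1}(1+t/M)e^{-t/(\beta M)}$. Sum this over $r$, integrate over $[0,K]$ and use (\ref{mins}) to obtain the Lipschitz bound.
\end{proof}

With (\ref{Jbar}), the lemma shows that eventually $c\nu\bI\preceq\cI_{\bK}(\bt_0)\preceq C\nu\bI$. Let $B$ be the ball of radius $\nu^{-1/4}$ about $\bt_0$.

\emph{Part i).} Take any sequence of $\bt\in B$ and $\bb\in\mathcal B(\bK)$. Let $\bK'$ and $\nu'\ge\nu$ refer to $\bb$. Condition (A) holds at $\bt$, with a slightly larger $\beta_0$. By Lemma \ref{info} and (\ref{Jbar}),
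\[
\overline{\bJ}\succeq(1-o(1))\,\cI_{\bK'}(\bt)\succeq(1-o(1))\,\cI_{\bK}(\bt)\succeq(1-o(1))\,\cI_{\bK}(\bt_0).
\]
By Theorem \ref{wilks} iii), the risk of either estimator is at most
\[
\mathrm{trace}\{\cI_{\bK}(\bt_0)\overline{\bJ}^{-1}\}+o(\nu/\nu')\le M_0+o(1).
\]

\emph{Part ii).} The formula for $\cI_{\bK}$ follows from (\ref{small}). When $\bb$ is known, the tables are a function of $\sum_\ell K_\ell=\nu$ independent draws. Their information is $\cI_{\bK}(\bt_0)+o(\nu)$ uniformly on $B$. A fixed smooth prior, rescaled to $B$, has information $O(\nu^{1/2})$. The van Trees inequality gives a Bayes risk of at least $M_0-o(1)$.

\emph{Part iii).} Fix $\eta\in(0,1)$. We make the numbers of clumps random, with a distribution that depends on $\bt$, so that the lists carry little more information than $\cI_{\bK}$. In this part $p_r$, $\bmm$ and $\bG$ are evaluated at $\bt_0$, and $\bt\in B$.

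If $K_\ell\le\sqrt M$, keep $K_\ell'=K_\ell$. The list is a function of the draws. By (\ref{small}), their information is $\int_0^{K_\ell}\bG(t)\,dt+o(\nu_\ell)$.

If $K_\ell>\sqrt M$, let clumps of category $r$ arrive on $[0,(1+\eta)K_\ell]$ as independent Poisson processes with intensities
\[
\lambda_r(t)=p_r\exp\{(\bt-\bt_0)^T(\bw_r-\bmm(t))\}.
\]
For each $t$ these are proportional to $p_r(\bt)$. Hence, given the number $K'_\ell$ of arrivals, their categories are independent draws from $\bp(\bt)$. The number $K'_\ell$ is Poisson with mean $(1+\eta+o(1))K_\ell$.

The list is a function of the first arrival times, censored at $(1+\eta)K_\ell$. These are independent survival times with hazards $\lambda_r$, so their Fisher information is
\[
\sum_r\int_0^{(1+\eta)K_\ell}(\bw_r-\bmm(t))^{\otimes2}\,\lambda_r(t)\exp\Bigl\{-\int_0^t\lambda_r\Bigr\}dt .
\]
The density in this integral differs from $p_re^{-tp_r}$ by at most $C\|\bt-\bt_0\|p_re^{-tp_r/2}$. As $\bG$ is non-increasing, the information is
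\[
\int_0^{(1+\eta)K_\ell}\bG(t)\,dt+o(\nu_\ell)\ \preceq\ (1+\eta)\int_0^{K_\ell}\bG(t)\,dt+o(\nu_\ell).
\]
All these errors are uniform in $\ell$ and in $\bt\in B$. With the prior of part ii), the van Trees inequality shows that every estimator based on the lists has Bayes risk at least $M_0/(1+\eta)-o(1)$ in this experiment.

Now take any $\bT$. Project it on $B$ in the norm defined by $\cI_{\bK}(\bt_0)$, and round it to a finite subset of $B$, fine enough to change the loss by $o(1)$. The loss is then at most $CNM$. By the Poisson tail bound, the probability that some $K'_\ell<K_\ell$ is at most $Ne^{-c\eta^2\sqrt M}$. This is $o(1/(NM))$, because $\log N=o(\sqrt M)$. Choose $\overline K\ge M$ so large that, for every $\eta<1$, the probability that some $K'_\ell>\overline K$ is also $o(1/(NM))$.

Apply Theorem \ref{ramsey} with this $\overline K$ and $\varepsilon=(NM)^{-2}$. This fixes the threshold for the $n_\ell$, independently of $\eta$ and $\bT$. We obtain one estimator based on the lists whose risk is at most $\sup_{\bb\in\mathcal B(\bK)}\mathcal R(\bT,\bb)+o(1)$, for all $\bt\in B$ and all $\bK'$ with $K_\ell\le K'_\ell\le\overline K$. Averaging over $\bK'$ and over the prior gives
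\[
\sup_{\bb\in\mathcal B(\bK)}\mathcal R(\bT,\bb)\ge\frac{M_0}{1+\eta}-o(1),
\]
uniformly in $\bT$. Since $\eta$ is arbitrary, the proof is complete. \qed

\end{document}
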